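# Partial Battery State Information Is Near-Optimal for Large Batteries, Uniformly over I.I.D. Energy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge node commands energy harvesting sensors over packet-drop channels and learns a battery level only when an update is delivered. We bound the resulting loss in uncapped time-average age of information, uniformly over all known i.i.d. energy arrival laws. Let $n\ge2$ be the battery capacity times the channel success probability. For one sensor, the optimal age with this partial battery state information (pBSI) is within a factor $1+O(\ln n/n)$ of the optimal age with exact information. For large $n$, this bound is attained by a policy computed from a finite Markov decision process on the inferred battery level and the age. Without battery reports, the factor is $O(\ln n)$. Both orders are attained on a noiseless channel with rare full recharges. For any number of sensors and any simultaneous-update constraint, pBSI is within a factor $1+O((\ln^2 n/n)^{1/3})$ of exact information, provided that the smallest $n$ in the network exceeds an absolute constant.

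**Index Terms.** Age of information, energy harvesting, partial battery state information, status update control, universal near-optimality.

## I. Introduction

The age of information (AoI) that an energy harvesting sensor can sustain depends on how its battery is spent. In many IoT networks this decision is made by an edge node that cannot see the battery. Following Wu, Yang, Chen, Chen, and Wang [1], we distinguish exact battery state information (eBSI), partial information carried by delivered updates (pBSI), and no information (nBSI).

With eBSI, Poisson arrivals, and a noiseless channel, battery-dependent threshold policies are optimal [2], [3]. With an infinite battery, best-effort uniform schedules suffice [4], [5]. The pBSI problem was introduced in [6]. For a noiseless channel and Bernoulli arrivals, it was solved numerically in [7] by truncating the belief space. Policies that are asymptotically optimal as the number of sensors grows are given in [7] for pBSI and in [8] for eBSI, each relative to its own information pattern.

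On a packet-drop channel, a missing update may be due to a lost packet or to an empty battery, so the whole history of failures matters. The authors of [1] replace this history by an inferred battery level. They report that their policy is on average within 2% of the eBSI optimum in experiments with Bernoulli and Poisson arrivals. Quantized battery knowledge [9] and state information with a fixed delay [10] have been studied for per-slot utilities. In the pBSI problem, however, the delay is random and controlled, and it tends to be longest when energy is scarce.

This leaves two questions. Is pBSI nearly as good as eBSI for every arrival law, and how much better is it than nBSI? We know of no earlier bound that answers either uniformly in the law. Comparison with an infinite-battery lower bound, such as [1, Th. 1], cannot settle the first, because even the eBSI optimum can be about four times that bound (Remark 1). We therefore compare the optima directly, in the worst-case spirit of Shaviv and Özgür [11].

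Let $\bar B$ be the battery capacity, $\xi$ the channel success probability, and $n=\xi\bar B$. For i.i.d. arrivals and uncapped age, we obtain the following results.

(1) For one sensor, $m=O(\xi^{-1}\ln(n/\epsilon))$ units of capacity make up for the missing information to within a factor $1+\epsilon$, provided that $m\le\bar B/2$ (Theorem 1). This is a resource augmentation bound in the sense of [12]. It is achieved using the inferred battery level of [1], with a guard band and a recovery routine.

(2) For one sensor and large $n$, the worst-case ratio of the pBSI optimum to the eBSI optimum is $1+\Theta(\ln n/n)$. The worst-case ratio of the nBSI optimum to either of them is $\Theta(\ln n)$ (Theorems 2 and 3). The lower bounds use a noiseless channel and a request in every slot.

(3) In any network in which every sensor has a sufficiently large $n$, every eBSI policy can be converted into a pBSI policy with relative loss $O((\ln^2n/n)^{1/3})$ (Theorem 4). The bound does not depend on the number of sensors or on the simultaneous-update constraint.

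The main tool is a delayed simulation. The edge node runs an eBSI policy on energy arrivals that have already been reported. For one sensor, the delay grows when updates are sparse and shrinks when they are dense. Each doubling of the delay pays for itself in age and consumes $O(1/\xi)$ units of energy on average. Only logarithmically many scales are needed.

Our absolute constants are large and have not been optimized. The results do not cover a small age cap, and they do not certify the particular policy of [1].

Section II gives the model. Section III states the single-sensor results, which are proved in Section IV. Section V treats networks, and Section VI concludes.

We write $X[s,t)=\sum_{j=s}^{t-1}X_j$. The constants $C,C_1$ and those implied by $O(\cdot)$ are absolute, and $C$ may differ between statements. A term that stays bounded as the horizon $t$ grows is written $O_t(1)$. We often use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

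## II. System Model and Problem Formulation

### A. Network Model

We use the model of [1] without the age cap. There are $K$ sensors. For sensor $k$ in slot $t$, let $R_{t,k}$ be the request indicator, $\hat H_{t,k}$ the indicator of a good channel, and $E_{t,k}\in\mathbb Z_{\ge0}$ the harvested energy. These variables are mutually independent and i.i.d. in $t$. Their laws are known, with $\mathbb ER_{t,k}=\eta_k>0$, $\mathbb E\hat H_{t,k}=\xi_k>0$, and $\mathbb EE_{t,k}>0$.

After seeing the requests, the edge node chooses binary commands with $A_{t,k}\le R_{t,k}$ and $\sum_kA_{t,k}\le K_0$. Omitting $k$, a *transmission* is indicated by $M_t=A_t1\{B_t\ge1\}$ and a *success* by $H_t=M_t\hat H_t$. The battery level and the age satisfy

$$B_{t+1}=\min\{B_t-M_t+E_t,\bar B\},\qquad \Delta_{t+1}=(1-H_t)\Delta_t+1,$$

with $B_1=\bar B$ and $\Delta_1=1$. A *cycle* consists of the slots after one success, up to and including the next.

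### B. Problem Formulation

An nBSI policy observes the requests and the past successes. A pBSI policy also receives the report $B_t$ whenever $H_t=1$. An eBSI policy also observes all past arrivals, and hence the battery levels. Policies may be randomized and history dependent. For weights $\beta_k>0$, the cost is

$$J(\pi)=\limsup_{t\to\infty}\frac1t\sum_{j=1}^t\sum_k\beta_k\,\mathbb E\Delta_{j,k}.$$

Its infima over the three classes are $J_{\rm no}\ge J_{\rm p}\ge J_{\rm e}$. For one sensor we take $\beta=1$ and show the capacity as an argument when needed.

This is equivalent to the on-demand criterion of [1]. Since $R_j\Delta_{j+1}=R_j(\Delta_j+1)-H_j\Delta_j$,

$$\sum_{j=1}^t\mathbb E(R_j\Delta_{j+1})=\eta\sum_{j=1}^t\mathbb E\Delta_j-(1-\eta)t+\mathbb E\Delta_{t+1}-1.$$

If $J$ is finite, then $\mathbb E\Delta_t=o(t)$, because $\Delta_t^2\le2\sum_{j\le t}\Delta_j$. Hence the on-demand cost with weights $\alpha_k$ equals $J-\sum_k\alpha_k(1-\eta_k)$, where $\beta_k=\alpha_k\eta_k$. All our ratios refer to $J$.

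### C. Basic Quantities

Clipping arrivals at $\bar B$ does not change the system, so we assume $E_t\le\bar B$. For a given sensor, put

$$\lambda=\mathbb EE_t,\quad n=\xi\bar B,\quad w=\frac1{\eta\xi},\quad L=\frac1{\xi\min\{\lambda,\eta\}},\quad D=nL.$$

Then $1\le w\le L$. For $s_0\le t$, the battery recursion gives

$$B_t=\min\Big\{B_{s_0}+E[s_0,t)-M[s_0,t),\ \min_{s_0<s\le t}\big(\bar B+E[s,t)-M[s,t)\big)\Big\}.\tag{1}$$

Thus a transmission sequence is feasible if and only if

$$M[s,t+1)\le\bar B+E[s,t)\quad\text{for all }s\le t.\tag{2}$$

The expected number of successes in $t$ slots is therefore at most $t/L+n$. With $N$ successes, the total age is at least $t^2/(2(N+1))$. By Jensen's inequality, for every capacity up to $\bar B$,

$$J_{\rm e}\ge L/2.\tag{3}$$

The harvest of $\lceil4D\rceil$ slots has mean at least $4\bar B$ and variance at most $\bar B$ times its mean. By Chebyshev's inequality,

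$$P\{E[s,s+\lceil4D\rceil)\ge\bar B\}\ge1/2.\tag{4}$$

Finally, the number $N$ of transmissions remaining in a cycle is conditionally dominated by a geometric variable with mean $1/\xi$. Hence

$$\mathbb E\big(e^{\xi N/4}\mid\text{past}\big)\le4/3.\tag{5}$$

## III. The Single-Sensor pBSI Problem

### A. The Inferred-Battery Policy

As in [1], we track the last reported level minus the transmissions made since. Reports are capped slightly below the capacity, so that overflow rarely makes the timing of failures relevant.

**Definition 1.** Fix an integer *guard* $0\le m_0<\bar B$, and put

$$\hat B=\bar B-m_0,\qquad T=\lceil1001D\rceil,\qquad \Lambda=3\cdot10^4D^2.$$

The Markov decision process $\mathcal M$ has states $(b,\delta)$ with $0\le b<\hat B$ and $1\le\delta\le T$. It has three actions.

- *Idle* is allowed if $\delta<T$. It costs $\delta$ and leads to $(b,\delta+1)$.
- *Try* is allowed if $\delta<T$ and $b\ge1$. It costs $\delta$. It leads to $(b,\delta+1)$ with probability $1-\eta$, to $(b-1,\delta+1)$ with probability $\eta(1-\xi)$, and to $(\min\{b+S_\delta,\hat B\}-1,1)$ with probability $\eta\xi$. Here $S_\delta$ is an independent sum of $\delta$ arrivals.
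- *Reset* is always allowed. It costs $\Lambda$ and leads to $x_0=(\hat B-1,1)$.

By induction on the horizon, the discounted optimal costs $V$ are nonincreasing in $b$. Resetting gives $V(x)\le\Lambda+V(x_0)$, while idling and monotonicity give $V(x_0)\le T^2+V(x)$. Letting the discount vanish along a subsequence yields a solution $(\rho,h)$ of the average-cost optimality equation [13, Ch. 8]. The function $h$ is nonincreasing in $b$ and has span at most $\Lambda+T^2$.

**Definition 2.** The *inferred-battery policy* $\pi^{\rm ib}$ starts at $x_0$ and takes a minimizing action in this equation. To try is to command if there is a request. A failed command decreases $b$ by one, and a success in slot $t$ sets the state to $(\min\{B_t,\hat B\}-1,1)$.

A reset is carried out by repeated *recovery trials*. A trial idles for $\lceil4D\rceil$ slots and then tries for at most $\lceil w\rceil$ slots, stopping at the first success. Recovery ends at a report of at least $\hat B$.

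One value iteration sweep for $\mathcal M$ takes $O(\bar B^2T)$ operations, since the expectations over $S_\delta$ need one convolution for each $\delta$.

### B. Performance Guarantees

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge3$ and $0<\epsilon\le1$, and let $m$ be an integer with $C\xi^{-1}\ln(n/\epsilon)\le m\le\bar B/2$. Then the inferred-battery policy with capacity $\bar B$ and guard $\lfloor m/2\rfloor$ satisfies*

$$J(\pi^{\rm ib})\le(1+\epsilon)J_{\rm e}(\bar B-m).$$

(Proof in Section IV-A)

**Theorem 2.** *There is an absolute constant $C$ such that every single-sensor system with $n\ge2$ satisfies*

$$J_{\rm p}\le\Big(1+\frac{C\ln n}{n}\Big)J_{\rm e},\qquad J_{\rm no}\le(C\ln n)\,J_{\rm e}.$$

*When $n$ exceeds an absolute constant, an inferred-battery policy achieves the first bound.* (Proof in Section IV-B)

### C. Matching Lower Bounds

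The extremal example is the random battery recharge model [2], [11].

**Theorem 3.** *Let $\eta=\xi=1$, and let $E_t$ equal $\bar B$ with probability $p$ and $0$ otherwise. Let $\bar B$ be sufficiently large, and let $p$ be sufficiently small depending on $\bar B$. Then, for every integer $0\le m\le\ln\bar B$,*

$$\frac{J_{\rm p}(\bar B)}{J_{\rm e}(\bar B-m)}\ge1+\frac{\frac43\ln\bar B-m-C}{\bar B}.$$

*Moreover, as $\bar B\to\infty$,*

$$J_{\rm no}(\bar B)\ge\Big(\frac14-o(1)\Big)(\ln\bar B)\,J_{\rm p}(\bar B).$$

(Proof in Section IV-C)

**Remark 1.** Both bounds in Theorem 2 therefore have the best possible order as functions of $n$. The logarithmic number of units in Theorem 1 is also necessary for $\xi=1$ and $\epsilon=1/n$. In this example, the proof and Theorem 2 give $J_{\rm e}\sim2/\lambda$, whereas the infinite-battery bound is asymptotic to $1/(2\lambda)$.

## IV. Proofs of Main Results in Section III

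### A. Proof of Theorem 1

*Proof of Theorem 1.* Take $m_0=\lfloor m/2\rfloor$. If $C$ is large enough, Proposition 1 gives $J(\pi^{\rm ib})\le\rho+\epsilon L/4$, because $\Lambda+T^2=O(n^2L^2)$. Proposition 2, applied with $\epsilon/4$, gives $\rho\le J_{\rm e}(\bar B-m)+\epsilon L/4$. The result follows from (3). ∎

**Proposition 1.** *If $n\ge2$ and $e^{-\xi m_0}\le1/8$, then*

$$J(\pi^{\rm ib})\le\rho+(\Lambda+T^2)e^{-\xi m_0}/L.$$

*Proof.* A recovery trial lasts at most $6D$ slots. By (4), its idle part fills the battery with probability at least $1/2$. Given a full battery, the trial ends the recovery unless none of the $\lceil w\rceil$ slots has both a request and a good channel, or the first $m_0+1$ transmissions fail. Each trial thus ends the recovery with probability at least $\frac12(1-e^{-1}-\frac18)>\frac14$.

The recovery time $\tau$ therefore satisfies $\mathbb E\tau\le24D$ and $\mathbb E\tau^2\le1008D^2$. The expected age accumulated during recovery is at most $T\,\mathbb E\tau+\mathbb E\tau^2/2\le\Lambda$.

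Outside recovery, the true battery level is at least $b$, so every command produces a transmission. If the last success was in slot $U$, the observations since then are independent of $E[U,t)$. This sum can therefore serve as $S_\delta$. After $j$ failures in the current cycle, (1) gives

$$B_t\ge\min\{b+E[U,t),\ \bar B-j\}.$$

If $j\le m_0$, a success leads to a state whose first coordinate is at least the one prescribed by $\mathcal M$, so its $h$-value is no larger. Otherwise the $h$-value is larger by at most $\Lambda+T^2$.

Each cycle has more than $m_0$ failed transmissions with conditional probability at most $e^{-\xi m_0}$. The expected number of cycles begun by slot $t$ is at most $t/L+O_t(1)$. Summing the optimality equation over the at most $t$ decisions made by slot $t$ proves the claim. ∎

**Proposition 2.** *There is an absolute constant $C_1$ with the following property. Let $n\ge3$, $0<\epsilon\le1$, and $\ell=\ln(n/\epsilon)$. If $m$ is an integer with $m_0+C_1\ell/\xi\le m\le\bar B/2$, then $\rho\le J_{\rm e}(\bar B-m)+\epsilon L$.*

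*Proof.* Fix an eBSI policy $\pi$ for capacity $\bar B-m$. We construct a controller for $\mathcal M$ with average cost at most $J(\pi)+\epsilon L$.

*(a) Two clocks.* Call a success or a reset a *refresh*. In this proof, cycles end at refreshes. Let $U$ be the latest refresh slot, and realize $\mathcal M$ with $S_\delta=E[U,t)$. Reveal to the controller all arrivals before slot $U$. The other arrivals are independent of its knowledge, so the transition law of $\mathcal M$ is unchanged. By the optimality equation, the controller's average cost is at least $\rho$.

The controller simulates a *reference system*, which has capacity $\bar B-m$ and runs $\pi$ on the same arrivals $E_1,E_2,\ldots$. Let $u$ be the next unprocessed reference slot, and call $t-u$ the *lag*. Slot $u$ may be processed only if $u\le U$.

As in [1, Lemma 1], a reference slot has an *update intention* if the reference battery is nonempty and $\pi$ would command upon a request. The intention is determined before the request is drawn. A slot is processed in one of two ways.

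- To *play* it, the controller tries if there is an intention and idles otherwise. The reference uses the request and channel variable of the real slot. Both clocks advance.
- To *skip* it, the controller runs it with privately drawn request and channel variables. Only $u$ advances.

In both cases these variables are independent of the past and of all arrivals. The reference trajectory therefore has the law prescribed by $\pi$.

*(b) The controller.* Let $\kappa=2^{14}$, and let $a_0$ be the least multiple of $\kappa$ that is at least $\max\{\kappa w\ell,\epsilon L\}$. The hypothesis implies $n\ge2C_1\ell$, so taking $C_1\ge\kappa$ ensures $a_0\le D$. Put $a_i=2^ia_0$, and let $I$ be the first index with $a_I\ge250D$. Then

$$I=O(\ell),\qquad 2a_I+1\le T,\qquad a_I^2\ge2\Lambda.$$

Put $y_i=a_i/\kappa$, except that $y_0=\lfloor w/2\rfloor$ if $\epsilon L\le\kappa w\ell$.

The controller begins with $4a_0$ resets and then works in *phases*, the first at level $0$. In a phase at level $i$, write $a=a_i$ and $y=y_i$. The phase begins with lag $4a$ and counters $\sigma_1=\sigma_2=0$. It consists of *moves*, each beginning with $\delta=1$. Let $\varphi$ be the conditional probability that the reference has a success in its next $y$ slots. The move is one of the following.

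- *Drop*, if $\varphi>1/2$. Skip $y$ slots and add $y$ to $\sigma_1$.
- *Copy*, if $\varphi\le1/2$. While $\delta\le a$, play every slot. While $\delta>a$, play the slots with an intention and skip the others, adding one to $\sigma_2$ for each skip. Stop at a refresh or when $\sigma_2=a$.

The phase ends when a counter reaches $a$. A *refill* means trying exactly when $\delta\ge a/64$, without processing reference slots, until $385$ refreshes have occurred.

- If $\sigma_2=a$, refill and go to level $i+1$. If $i=I$, stay at level $I$ instead, and follow the refill by a *scheduled reset*.
- If $\sigma_1=a$, go to level $i-1$. If $i=0$, refill and stay at level $0$ instead.

Then skip slots until the lag is four times the new value of $a$. This change of phase counts as part of the last move.

One exception overrides these rules. If a try is called for when $b=0$, or after $a_0$ unsuccessful tries in the current cycle, the controller makes an *emergency reset* instead. If a reference slot was about to be played, it is skipped without changing the counters.

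We check that the rules can be executed. Within a phase the lag equals $4a-\sigma_1-\sigma_2\ge2a$. A refill adds at least $384\cdot a/64=6a$ to it, so every change of phase is possible. The emergency rule ensures that $\delta\le2a<T$ whenever the controller idles or tries. A copy that begins with counter value $\sigma_2$ processes at most $3a-\sigma_2$ slots, which does not exceed its initial lag. Hence only slots $u\le U$ are processed.

*(c) Cost without emergency resets.* During a copy, the reference age is at least $\delta$. This holds at the start, and it is preserved by plays and by skips of slots without an intention. Each play therefore costs no more than the reference slot being played. Each skip counted by $\sigma_2$ has reference age greater than $a$. A phase ending with $\sigma_2=a$ thus contains skipped reference cost of at least $a^2$.

Let $q=a/64\ge w$. In a refill, completing an interrupted cycle costs at most $2aw$ in expectation. Any other cycle has length at most $q-1$ plus a geometric variable of mean $w$, so its expected cost is at most $q^2+2w^2\le3q^2$. Excluding reset penalties, the conditional expected cost of a refill is at most

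$$2aq+385\cdot3q^2\le a^2/2.$$

A scheduled reset costs $\Lambda\le a_I^2/2$. The skipped reference cost therefore pays for all refills and scheduled resets caused by $\sigma_2$.

It remains to consider refills caused by $\sigma_1$ at level $0$. If $\epsilon L\le\kappa w\ell$, then $\varphi\le y_0/w\le1/2$ at that level, so there are none. Otherwise $a_0\le2\epsilon L$. Each such refill lasts at least $6a_0$ slots, so together they cost at most $a_0/12\le\epsilon L/6$ per slot.

Since $u\le t$, the average cost without emergency resets is at most $J(\pi)+\epsilon L/6$.

*(d) Emergency resets.* Suppose that one is caused by $b=0$. Let $s$ be the last earlier refresh slot that left the state at $x_0$. Let $N$ count the real transmissions after slot $s$, and let $N'$ count the reference transmissions in processed slots with index at least $s$. There has been no reset or clipping since $s$, so

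$$0=b=\hat B-1+E[s,U)-N.$$

By (2), $N'\le\bar B-m+E[s,U)$. Hence

$$N-N'\ge m-m_0-1.\tag{6}$$

Different resets correspond to different slots $s$. By Lemma 1, for $C_1$ large enough, (6) follows a given refresh with conditional probability at most $3e^{-10\ell}$. A cycle contains $a_0$ unsuccessful tries with conditional probability at most $e^{-a_0/w}\le e^{-10\ell}$.

Over $t$ slots, let $f_t$, $r_t$, and $g_t$ be the expected numbers of emergency resets, other resets, and successes. Each reset supplies at most $\bar B$ units of energy, so

$$f_t\le4e^{-10\ell}(f_t+r_t+g_t),\qquad r_t\le t/D+O_t(1),$$

$$g_t\le t/L+n(f_t+r_t)+O_t(1).$$

These inequalities give $f_t\le24e^{-10\ell}t/L+O_t(1)$. Since $n\ge6$, emergency resets cost at most $24\Lambda e^{-10\ell}/L\le\epsilon L/2$ per slot. Adding this to part (c) and taking the infimum over $\pi$ completes the proof. ∎

**Lemma 1.** *Consider any refresh slot $s$ of the controller above. With conditional probability at least $1-3e^{-10\ell}$, we have $N-N'\le C\ell/\xi$ at all times before the next reset. The constant $C$ does not depend on $C_1$.*

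*Proof.* We split the future into two parts.

The first part consists of the rest of the current move and all later moves that begin with $u<s$. Call a move *productive* if it contains a reset or processes at least $\max\{y_i,w/2\}$ reference slots. Every drop is productive. A copy is productive whenever the reference has no success in its next $y_i$ slots. Thus each move is productive with conditional probability at least $1/2$.

At the start of a move, $W=s-u$ is at most the lag, so $W\le4a_i$. While $W>4a_0$, we have $i\ge1$, and a productive move without a reset reduces $W$ by at least $a_i/\kappa\ge W/(4\kappa)$. Hence $O(I)$ such moves bring $W$ down to $4a_0$. By the choice of $a_0$ and $y_0$, a further $O(\ell)$ bring it to zero or below.

By the Azuma–Hoeffding inequality, the first part ends or reaches a reset within $O(\ell)$ moves, except with probability $e^{-10\ell}$. Each move contains at most $386$ cycles. By (5) and Markov's inequality, the first $O(\ell)$ cycles after $s$ contain $O(\ell/\xi)$ transmissions, except with probability $e^{-10\ell}$.

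In the second part $u\ge s$, so plays contribute equally to $N$ and $N'$. The further increase of $N-N'$ is at most $N_1-N_2$, where $N_1$ counts real transmissions in refills and $N_2$ counts reference transmissions in drops.

A drop contains a success with probability greater than $1/2$. Its first $\lfloor1/(4\xi)\rfloor$ transmissions contain one with probability at most $1/4$. The number $Y$ of its transmissions therefore exceeds $1/(4\xi)$ with probability at least $1/4$, and

$$\mathbb E\big(e^{-\xi Y/4}\mid\text{past}\big)\le\tfrac34+\tfrac14e^{-1/16}<0.99.$$

Let $c$ and $d$ count the refill cycles and the drops of the second part. Together with (5), this shows that

$$e^{\xi(N_1-N_2)/4}\,(3/4)^c\,(0.99)^{-d}$$

is a supermartingale when sampled at the ends of these cycles and drops.

A phase ending with $\sigma_1=a$ contains $\kappa$ drops. Before a reset, each completed change of phase caused by $\sigma_2$ raises the level. Since the level stays in $[0,I]$, at most $d/\kappa+I+2$ refills have begun. Moreover, $(4/3)^{385}(0.99)^\kappa<1$. By Ville's inequality, except with probability $e^{-10\ell}$,

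$$\xi(N_1-N_2)/4\le10\ell+385(I+2)\ln(4/3)=O(\ell)$$

up to the next reset. The bound also holds between sampling times, because $N_1-N_2$ is monotone within each refill cycle and each drop. ∎

### B. Proof of Theorem 2

*Proof of Theorem 2.* For the nBSI bound, command at each request independently with probability $\mu/\eta$, where $\mu=\min\{\lambda,\eta\}/(8\ln n)$. The commands are then i.i.d. with mean $\mu$. By (1), $B_t=0$ requires $A[s,t)-E[s,t)\ge\bar B$ for some $s$. Lemma 2, applied in reverse time with $\gamma=1$ and $z=2\ln n$, gives $P\{B_t=0\}\le n^{-2}$.

Let $Y_t$ be the time since the last slot $j<t$ with $A_j\hat H_j=1$, taking $j=0$ if there is none. Then $\mathbb EY_t\le1/(\mu\xi)=8L\ln n$. We have $\Delta_t=Y_t$ unless the battery was empty in that slot. Since $B_j$ is independent of the commands and channel variables from slot $j$ on, $P\{\Delta_t\ne Y_t\}\le n^{-2}$.

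Consider $\lceil4D\rceil$ slots followed by $\lceil4/(\mu\xi)\rceil$ slots, a block of length $O(D)$. With probability at least $1/4$, the first part harvests at least $\bar B$ and the second contains at least $\lceil1/\xi\rceil$ commands. Since $\bar B\ge\lceil1/\xi\rceil$, the block then contains at least $\lceil1/\xi\rceil$ transmissions. Every block thus contains a success with conditional probability at least $1/8$, so $\mathbb E\Delta_t^2=O(D^2)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Delta_t\le8L\ln n+O(D)/n=O(L\ln n).$$

With (3), this proves the nBSI bound. It also proves the pBSI bound when $n$ is below any fixed constant.

For larger $n$, apply Theorem 1 with $\epsilon=1/n$ and the smallest admissible $m$. Then $m/\bar B=O(\ln n/n)$, and Lemma 3 completes the proof. ∎

**Lemma 2.** *Let $0<\gamma\le1$ and $1\le z\le\gamma\bar B$. Let $V_1,V_2,\ldots$ be i.i.d. Bernoulli variables, independent of the arrivals, with mean $\mu\le\gamma\lambda/(4z)$. Then*

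$$P\{V[1,t)\ge\gamma(\bar B+E[1,t))\text{ for some }t\}\le e^{-z}.$$

*Proof.* Let $\theta=z/(\gamma\bar B)\le1$. Then $\mathbb Ee^{\theta V_1}\le e^{2\mu\theta}\le e^{\lambda/(2\bar B)}$. By convexity,

$$\mathbb Ee^{-\theta\gamma E_1}\le1-(\lambda/\bar B)(1-e^{-z})\le e^{-\lambda/(2\bar B)}.$$

Apply Ville's inequality to $\exp(\theta V[1,t)-\theta\gamma E[1,t))$. ∎

**Lemma 3.** *For $1\le m\le\bar B/2$, we have $J_{\rm e}(\bar B-m)\le(1+11m/\bar B)J_{\rm e}(\bar B)$.*

*Proof.* Let $q=\lfloor\bar B/m\rfloor\ge2$. Simulate a policy for capacity $\bar B$, and suppress the transmissions whose indices lie in one uniformly random residue class modulo $q$. Their outcomes are drawn privately.

Of any $N$ consecutive transmissions, at most $N-\lfloor N/q\rfloor$ remain. This expression is nondecreasing in $N$, and $\lfloor\bar B/q\rfloor\ge m$. Hence the remaining transmissions satisfy (2) for capacity $\bar B-m$.

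Fix a horizon, and let $X_i$ be the length of the $i$th simulated cycle within it. Attach channel outcomes to transmission indices, so that the numbers $N_i$ of transmissions needed by the cycles are i.i.d. geometric. Suppression increases the total age by the sum of $X_iX_j$ over the pairs $i<j$ that are merged.

Given the simulated trajectory, such a pair is merged with probability at most $\chi_{ij}/q$, where $\chi_{ij}$ indicates that $q$ divides each of $N_{i+1},\ldots,N_{j-1}$. Put $r=j-i$. The variable $\chi_{ij}$ is independent of $X_i$ and has mean at most $2^{1-r}$. Therefore

$$\mathbb E(X_iX_j\chi_{ij})\le\tfrac12\mathbb E\big(2^{r/2}X_i^2\chi_{ij}+2^{-r/2}X_j^2\big)\le2^{-r/2}\,\mathbb E\big(X_i^2+\tfrac12X_j^2\big).$$

The expected increase is at most $(3.63/q)\sum_i\mathbb EX_i^2$. The original total age is at least $\sum_iX_i^2/2$, and $q\ge2\bar B/(3m)$. The claim follows. ∎

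### C. Proof of Theorem 3

*Proof of Theorem 3.* Let $\theta=-\ln(1-p)$. We multiply time by $\theta$, so that recharges occur at unit rate.

*(a) Exact information.* We use a simplified form of the threshold recursion in [2, Sec. 4]. Let $Q_0=1$ and $Q_b=1-e^{-Q_{b-1}}$. Suppose that an update leaves $b$ units. Update again right after the next recharge or, if $b\ge1$, when the scaled age reaches $Q_{b-1}$, whichever comes first.

The updates that follow recharges are renewal times. As $p\to0$, the scaled renewal interval becomes exponential with mean $1$. The expected scaled age accumulated from level $b$ until the next renewal tends to $Q_b$. This holds for $b=0$, and it follows for larger $b$ from

$$\int_0^{Q_{b-1}}xe^{-x}\,dx+e^{-Q_{b-1}}Q_{b-1}=Q_b.$$

Thus $\limsup_{p\to0}\theta J_{\rm e}(\bar B-m)\le Q_{\bar B-m-1}$.

We have $Q_b\to0$ and

$$1/Q_b=1/Q_{b-1}+\tfrac12+\tfrac1{12}Q_{b-1}+O(Q_{b-1}^2).$$

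Summing gives first $Q_b=O(1/b)$, then $Q_b=2/b+O(b^{-2}\ln b)$, and finally $2/Q_b=b+\frac13\ln b+O(1)$. For sufficiently small $p$ and $0\le m\le\ln\bar B$, it follows that

$$\theta J_{\rm e}(\bar B-m)\le\frac2{\bar B-m+\frac13\ln\bar B-C}.\tag{7}$$

*(b) Partial information.* Let $Z_0=1$ and $Z_b=\min_{x\ge0}(x^2/2+e^{-x}Z_{b-1})$. The minimizer satisfies $xe^x=Z_{b-1}$, and $Z_b=x+x^2/2$. Hence $Z_b\to0$ and

$$1/Z_b=1/Z_{b-1}+\tfrac12-\tfrac14Z_{b-1}+O(Z_{b-1}^2).$$

As before, $2/Z_b=b-\ln b+O(1)$. Put $G=Z_{\bar B-1}/(1+Z_{\bar B-1})$ and $v(b)=(1-G)Z_b-G$, so that $v(\bar B-1)=0$.

Under any pBSI policy of finite cost, consider a cycle of scaled length $x$. Suppose that the updates before it and at its end leave $b$ and $b'$ units, respectively. We claim that

$$\mathbb E\big(x^2/2-Gx+v(b')\mid\text{past}\big)\ge v(b).\tag{8}$$

If $b\ge1$, the first command succeeds and nothing is learned before it. Thus $x$ is independent of the arrivals in the cycle. Given $x$, we have $b'=b-1$ with probability $e^{-x}$, and $b'=\bar B-1$ otherwise. Since $e^{-x}\le1-x+x^2/2$,

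$$x^2/2-Gx+e^{-x}v(b-1)\ge(1-G)\big(x^2/2+e^{-x}Z_{b-1}\big)-G\ge v(b).$$

If $b=0$, the cycle must contain a recharge, so $b'=\bar B-1$ and $\mathbb Ex^2/2\ge1$. Then (8) follows from $x^2/2-Gx\ge(1-G)x^2/2-G$.

Sum (8) over the cycles begun by slot $t$, completing the last one by commanding in every slot after $t$. The completion adds $o(t)$ expected cost, and the initial cycle affects the bound by $O_t(1)$. Therefore

$$\theta J_{\rm p}(\bar B)\ge G\ge\frac2{\bar B-\ln\bar B+C}.$$

Together with (7), this proves the first assertion.

*(c) No information.* Let $\tau=\ln\bar B-3\ln\ln\bar B$. Divide time into windows, each consisting of a main part of $\lceil\tau/\theta\rceil$ slots followed by $\lceil1/\theta\rceil$ further slots. Condition on the past and on the policy's random seed. Its *plan* is the set of commands it would issue in the main part if all of them succeeded.

Let $\mathcal E$ be the event that the battery is empty at the start of some slot of the main part. From the first such slot, no recharge arrives for $\lceil1/\theta\rceil$ slots with probability at least $e^{-1-\theta}$. For small $p$, the expected scaled cost of the window given $\mathcal E$ is therefore at least $1/8$.

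If the plan has more than $\bar B$ commands, then $\mathcal E$ occurs whenever the main part has no recharge. The expected scaled cost is then at least $e^{-\tau-\theta}/8\ge(\ln\bar B)^3/(16\bar B)$. If the plan has at most $\bar B$ commands, the scaled cost outside $\mathcal E$ is at least $\tau^2/(2(\bar B+1))$.

For large $\bar B$, the last of these three bounds is the smallest. Consequently

$$\theta J_{\rm no}\ge\frac{\tau^2}{2(\bar B+1)(\tau+2)}=(1-o(1))\frac{\ln\bar B}{2\bar B}.$$

Theorem 2 and (7) give $\theta J_{\rm p}\le(2+o(1))/\bar B$, which proves the second assertion. ∎

## V. Delayed Simulation: The Multi-Sensor Case

A joint policy cannot be paused for one sensor at a time. We therefore run the reference network in real time and delay the arrivals of each sensor by a fixed amount. Occasional probes keep the reports sufficiently recent.

**Theorem 4.** *There are absolute constants $C$ and $n_0$ with the following property. Consider any network of Section II with $n_*=\min_k\xi_k\bar B_k\ge n_0$. For every eBSI policy $\pi$, there is a pBSI policy $\pi'$ for the same network such that*

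$$J(\pi')\le\Big[1+C\Big(\frac{\ln^2n_*}{n_*}\Big)^{1/3}\Big]J(\pi).$$

*Proof.* Assume $J(\pi)<\infty$. Let $\epsilon=c_0(\ln^2n_*/n_*)^{1/3}$. We choose the absolute constant $c_0$ large, and then $n_0$ large, so that in particular $\epsilon\le1/2$. With $n_k=\xi_k\bar B_k$ and $\ell_k=\ln n_k$, every sensor satisfies

$$\epsilon^3n_k\ge c_0^3\ell_k^2.\tag{9}$$

Choose a subsequence of horizons along which the expected success rate of each sensor under $\pi$ converges, and call the limit $1/x_k$. The argument for (3) and the simultaneous-update constraint give

$$x_k\ge L_k,\qquad\sum_k\frac1{\xi_kx_k}\le K_0,\qquad\sum_k\beta_kx_k\le2J(\pi).\tag{10}$$

*(a) Reports may be assumed to list past arrivals.* At each success, the edge node can sample the arrivals since the previous success from their conditional law, given the two reports and that sensor's commands and outcomes in between. The likelihood of a history factors over sensors and cycles, since a cycle affects later battery levels only through its final report. The sampled lists therefore have the same joint law with the observations as true lists would, even when later commands depend on them. The cost depends only on the observations, so we may assume that true lists are reported.

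*(b) Probes.* Reserve each slot independently with probability $\epsilon$. In a reserved slot, nominate each requested sensor $k$ independently with probability $v_k/\eta_k$, where $v_k=1/(1600\,\xi_kx_k\ell_k)\le\eta_k$. If there are at most $K_0$ nominees, each receives a *probe opportunity*.

By (10) and Markov's inequality, a nominee receives one with probability at least $1/2$. The opportunities of sensor $k$ are thus i.i.d. over slots, with a mean $\mu_k\in[\epsilon v_k/2,\epsilon v_k]$.

*(c) The policy.* The edge node simulates a reference network that runs $\pi$ on the real requests. The reference channel variables and arrivals $\tilde E_{t,k}$ are drawn privately, except as specified below. Fix a sensor, omit $k$, and put

$$d=2\Big\lceil\frac{50\ell}{\mu\xi}\Big\rceil=O\Big(\frac{x\ell^2}{\epsilon}\Big),\qquad r=\Big\lfloor\frac{\epsilon\bar B}{16}\Big\rfloor,\qquad F=\lceil n^{10}x\rceil.$$

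Then $x\le d\le nx$. The sensor operates in frames of $F$ slots, each with three stages.

1. Idle for $\lceil4D\rceil\lceil75\ell\rceil$ slots.
2. Command at probe opportunities until a success occurs, say in slot $t_0$. Abandon the frame if this takes more than $d$ slots or if the report is below $\bar B-r$.
3. Continue to command at every probe opportunity. From slot $t_1=t_0+d$ on, also *copy* each reference transmission that occurs in an unreserved slot with $\Delta_t>\epsilon x$. For a copy, the reference uses the real channel outcome. For $t\ge t_1$, feed the reference $\tilde E_t=E_{t-d}$ at the end of slot $t$, and maintain the ledger
$$b_{t_1}=\bar B-2r,\qquad b_{t+1}=\min\{b_t-A_t+\tilde E_t,\ \bar B-2r\}.$$

In stage 3, abandon the frame as soon as (i) the age exceeds $d$, (ii) some $d$ consecutive slots from $t_0$ on contain $r$ commands, or (iii) the ledger reaches zero. Conditions (i) and (ii) are checked at the end of a slot, before feeding. After abandonment, the sensor idles until the next frame and the reference receives private arrivals.

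The policy commands only requested sensors, and at most $K_0$ in a slot. By (i), each true arrival is reported before it is fed.

Every command in stage 3 produces a transmission. Indeed, (1) gives

$$B_t\ge\min_{t_0\le s\le t}\big(\bar B-r+E[s,t)-A[s,t)\big).$$

By (ii), a term with $s+d>t$ is at least $\bar B-2r\ge1$. Any other term is at least $\bar B-2r+\tilde E[s+d,t)-A[s+d,t)\ge b_t\ge1$.

Consequently, during stage 3, no outcome or decision depends on that sensor's arrivals from slot $t_0$ on that have not yet been fed. Arrivals left unfed when the stage ends are never fed. The inputs of the reference are therefore i.i.d. with the correct law and independent of the reservations. The reference network has the law prescribed by $\pi$.

*(d) Abandonment is rare.* Condition on the past at the start of a frame. Divide the frame into $O(n^{10})$ blocks of $d/2$ slots. Each statement below fails with probability $O(n^{-50})$, for each choice of the block involved.

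- Stage 1 fills the battery. This follows from (4).
- A complete block contains a probe opportunity with a good channel. This follows from the choice of $d$.
- Three consecutive blocks contain fewer than $r/2$ probe opportunities. Their mean is $O(\ell/\xi)$ and $r/2\ge\epsilon n/(64\xi)$, so the Chernoff bound applies.
- Three consecutive blocks contain fewer than $r/2$ copies. Successful copies are more than $\epsilon x$ slots apart, so by (9) there are at most $O(\ell^2/\epsilon^2)\le\epsilon n/128$ of them. This is at most half the expected number of successes in $\lceil r/2\rceil$ transmissions, and the Chernoff bound applies again.
- For a block boundary $s'$ and all $t$, there are at most $\frac\epsilon8(\bar B+\tilde E[s',t))$ probe opportunities in $[s',t)$. This is Lemma 2 with $\gamma=\epsilon/8$ and $z=50\ell$.
- For a block boundary $s'$ and all $N$, at most $(1-\epsilon/2)N+\epsilon\bar B/8$ of the first $N$ reference transmissions from $s'$ on fall in unreserved slots. This follows from Ville's inequality, since $e^{\epsilon/2}(1-\epsilon+\epsilon/e)\le1$.

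The first four statements exclude abandonment in stage 2 and through (i) or (ii). Suppose that the ledger reaches zero at time $t$. Let $s$ be the last time it equaled $\bar B-2r$, and let $s'$ be the first block boundary from $s$ on. Since $A[s,s')\le r$,

$$A[s',t)\ge\bar B-3r+\tilde E[s',t).$$

By (2), the reference transmits at most $\bar B+\tilde E[s',t)$ times in $[s',t)$. The last two statements then give

$$A[s',t)\le\bar B-\epsilon\bar B/4+\tilde E[s',t).$$

These inequalities contradict $3r<\epsilon\bar B/4$. By the union bound, a frame is abandoned with conditional probability $O(n^{-40})$.

*(e) Cost.* Let $\Delta'_t$ be the reference age obtained by ignoring successes in reserved slots. Over any horizon, let $X_i$ be the reference cycle lengths. Cycles $i<j$ are merged with probability $\epsilon^{j-i}$, and

$$\sum_{i<j}\epsilon^{j-i}X_iX_j\le2\epsilon\sum_iX_i^2.$$

The expected total of $\Delta'_t$ is thus at most $1+4\epsilon$ times that of the reference age.

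In a frame that is not abandoned, $\Delta_t\le\Delta'_t+\epsilon x$ for all $t\ge t_1+d$. If $\Delta'_t\ge d$, this follows from (i). Otherwise the last unreserved reference success either was copied or occurred when the real age was at most $\epsilon x$.

The remaining slots lie in abandoned frames or among the first $O(\ell nx)$ slots of a frame. Runs of abandoned frames have geometric tails, so the expected age at the start of a frame is at most $d+1+O(Fn^{-40})=O(nx)$. The expected cost of the remaining slots is therefore $O(\ell^2n^2x^2+F^2n^{-40})\le\epsilon xF$ per frame.

Summing over the sensors and using (10), we obtain

$$J(\pi')\le(1+4\epsilon)J(\pi)+2\epsilon\sum_k\beta_kx_k\le(1+8\epsilon)J(\pi).\qquad∎$$

## VI. Conclusion

For i.i.d. arrivals and uncapped age, the battery levels carried by delivered updates provide asymptotically all the benefit of exact battery information as $\xi\bar B$ grows. This holds uniformly over arrival laws, channels, request rates, and network sizes. For one sensor, these reports reduce the worst-case ratio to the eBSI optimum from $\Theta(\ln n)$ to $1+\Theta(\ln n/n)$, and a policy built on the inferred battery level achieves this order.

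Three questions remain open: the sharp constant for one sensor, whether the order $\ln n/n$ also holds for networks, and the corresponding bounds under a small age cap.
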